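\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\bn}{\mathrm{BN}}
\newcommand{\bb}{\mathbf b}

\begin{document}
\title{Building Nim with a small bias}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}
In {\sc building nim}, two players take turns placing tokens on $\ell$ initially empty stacks, and then play {\sc nim} on the result. Duch\^ene, Dufour, Heubach and Larsson proved that the first player wins on five stacks whenever the number of tokens is even and at least ten. They conjectured that she wins all long games with an even number of tokens for every odd $\ell\geqslant5$. We show that no such result can tolerate a fixed bias in favor of the second player. If he places one additional token in every $q$th round and $\ell\geqslant(2^{13}q)^{78}$, then he wins every game with an even number of tokens, however long it is. For odd $\ell\geqslant5$, the critical bias lies between $1+5^{-\ell}$ and $1+O(\ell^{-1/78})$, so it tends to $1$ as the number of stacks grows.

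\medskip
\noindent{\bf Keywords}: Combinatorial game, Nim, biased game

\noindent{\bf 2020 Mathematics Subject Classification}: 91A46, 91A05

\section{Introduction}

A position of {\sc nim} is a finite collection of stacks of tokens. A move takes any positive number of tokens from one stack, and whoever takes the last token wins. The outcome is decided by the {\it Nim-sum} $\oplus$, which adds binary digits modulo $2$.

\begin{theorem}[Bouton \cite{Bouton}]\label{bouton}
The player who moves first from the {\sc nim} position $(s_1,\ldots,s_\ell)$ loses if and only if $s_1\oplus\cdots\oplus s_\ell=0$.
\end{theorem}

Duch\^ene, Dufour, Heubach and Larsson \cite{DDHL} let the players construct the starting position themselves. In their game $\bn(2n,\ell)$, the first player P1 (she) and the second player P2 (he) alternately put a token on one of $\ell$ initially empty stacks. When each has placed $n$ tokens, P1 makes the first move of {\sc nim}. For even $\ell$, P2 wins by mirroring. For odd $\ell$, it is proved in \cite{DDHL} that he wins on three stacks exactly when $2n+2$ is a power of $2$, that he wins for $\ell\geqslant5$ if $2n\leqslant\ell+3$, and that he loses all other games on five stacks. The authors conjecture that he loses all other games for every odd $\ell\geqslant5$.

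How much of an advantage does P1 have? In positional games, the usual way to ask this is to let the losing side move more often, an idea due to Chv\'atal and Erd\H os \cite{CE}; see also the survey \cite{Kriv}. We do the same for {\sc building nim}, for which we know of no earlier study of bias. A {\it schedule} is a sequence $\bb=(b_1,\ldots,b_n)$ of nonnegative integers, and the game $\bn(\bb,\ell)$ has two stages.
\begin{itemize}
\item {\sc Building} lasts for $n$ rounds. In round $i$, P1 places one token, and then P2 places exactly $b_i$ tokens, on any stacks he likes.
\item {\sc Nim} is then played on the resulting position, with P1 moving first.
\end{itemize}
By Theorem~\ref{bouton}, P2 wins exactly when {\sc building} ends with Nim-sum $0$. This is impossible if the total number of tokens $N=n+b_1+\cdots+b_n$ is odd, so only even totals are of interest.

The original game has $b_i=1$ for all $i$. In an {\it $(a:b)$ game}, the players alternately place $a$ and $b$ tokens. That is, $a$ divides $n$, and $b_i=b$ if $a$ divides $i$, while $b_i=0$ otherwise. For a positive integer $q$, we call a schedule {\it $q$-generous} if
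\[
b_{n-r+1}+\cdots+b_n\geqslant r+\lfloor r/q\rfloor\qquad\text{for }1\leqslant r\leqslant n.
\]
One example is the original game with a second token for P2 in every $q$th round. Another is any $(a:b)$ game with $b/a\geqslant1+1/q$.

We prove the following statements about games with an even total.
\begin{enumerate}
\item On three stacks, P1 wins arbitrarily long games against arbitrarily large biases. On an odd number $\ell\geqslant5$ of stacks, P2 wins every $(a:b)$ game with $b/a\geqslant5$.
\item If $\ell\geqslant3$ is odd and $b/a\leqslant1+5^{-\ell}$, then P1 wins arbitrarily long $(a:b)$ games.
\item If $\ell\geqslant(2^{13}q)^{78}$, then P2 wins for every $q$-generous schedule.
\end{enumerate}
These are Theorems~\ref{few}, \ref{lower} and~\ref{main}. The third is our main result, and the first two put it in context. Its point is that the number of stacks does not depend on the length of the game. Note also that P2 cannot save up his additional tokens. He may have none in the last $q-1$ rounds, and he must still get every binary digit of the Nim-sum right.

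\section{Basic strategies and bookkeeping}

We use two elementary properties of the Nim-sum. The second half of the first one is the fact (NS7) of \cite{DDHL}.

\begin{lemma}\label{facts}
\begin{enumerate}
\item[(a)] In a position with Nim-sum $0$, the number of tokens is even, and no stack holds more than half of them.
\item[(b)] If $R$ is a power of $2$ and $0\leqslant\xi<R$, then $jR+\xi=jR\oplus\xi$ for all integers $j\geqslant0$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (a), each power of $2$ occurs in an even number of the heights. Moreover, each height equals the Nim-sum of the others, which is at most their sum. In (b), the two summands have no binary digit in common.
\end{proof}

{\it Time $t$} is the moment at which exactly $t$ rounds remain, so time runs from $n$ down to $0$. We describe the strategies of P2 in a {\it credit game}, which has $n$ rounds but no schedule. Here P2 may place any number of tokens, possibly none, after each token of P1. He may also place any number of tokens at each time $t\geqslant1$. The latter tokens form a {\it payment}, and they count as part of the round that follows.

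\begin{lemma}[Credit]\label{credit}
Let $\bb$ be a schedule with an even total. Suppose that P2 has a strategy in the credit game such that, in every play,
\begin{enumerate}
\item[(i)] for each $r$, he places at most $b_{n-r+1}+\cdots+b_n$ tokens in the last $r$ rounds;
\item[(ii)] the final Nim-sum is $0$;
\item[(iii)] two stacks, named in advance, end with equal heights.
\end{enumerate}
Then P2 wins $\bn(\bb,\ell)$.
\end{lemma}

\begin{proof}
P2 copies the moves of P1 to an imaginary credit game, and appends his own moves there to a queue. Whenever he must place a real token, he carries out the first move in the queue. If the queue is empty, he places a {\it surplus} token instead. Surplus tokens go alternately on the two stacks in (iii).

Let $r$ be least such that the queue is empty after $n-r$ rounds, and suppose that $r>0$. In the last $r$ rounds he then places no surplus token, so $b_{n-r+1}+\cdots+b_n$ moves leave the queue. By (i) the queue ends empty, a contradiction. Thus $r=0$, and the real final position is the imaginary one together with the surplus tokens. Both positions have even totals, so the surplus is split equally between two stacks of equal height. The real Nim-sum is therefore $0$.
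\end{proof}

In the strategy for our main theorem, P2 answers each token of P1 with at most one token, called his {\it reply}. His payments will satisfy, for every $t$,
\begin{equation}\label{budget}
\text{the payments at times $t,t-1,\ldots,1$ total at most $t/q$.}
\end{equation}
This gives condition (i) for every $q$-generous schedule. It also implies that
\begin{equation}\label{three}
\text{at most $3t$ tokens are placed from time $t$ on,}
\end{equation}
counting both players and including any payment at time $t$. All the remaining lemmas concern the credit game and assume \eqref{three}. Lengths of intervals in them need not be integers.

A {\it pair} consists of two stacks of equal height that P2 has declared to be {\it partners}. Unless we say otherwise, he {\it mirrors} on every pair, replying to a token on one partner with a token on the other. A mirrored pair rises only when P1 plays on it. Hence, for every $h>0$,
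\begin{equation}\label{rise}
\text{at most $t/h$ mirrored pairs rise by $h$ or more from time $t$ on.}
\end{equation}
An {\it anchor} is a set of pairs together with one more stack, the {\it single}, which is no higher than any of these pairs.

\begin{lemma}\label{anchor}
\begin{enumerate}
\item[(a)] A set of stacks with heights in an interval of length $\Lambda$ can be arranged into pairs, if its size is even, or into an anchor, if its size is odd, by a payment of at most $\Lambda$. The largest height does not change.
\item[(b)] P2 can maintain an anchor by replies alone. If at time $t\geqslant1$ it has at least $4t/h$ stacks, all lower than $z$, then its single stays lower than $z+h$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), sort the heights as $s_1\geqslant s_2\geqslant\cdots$ and raise each $s_{2i}$ to $s_{2i-1}$.

For (b), P2 mirrors on the pairs. Suppose that P1 raises the single from height $x$. If the anchor has a pair of height $x$, then P2 raises one stack of this pair and makes it the partner of the old single. The other stack becomes the single. If there is no such pair, he does not reply. In both cases the set is still an anchor. The single can reach $z+h$ only if every stack has received more than $h$ tokens, which contradicts \eqref{three}.
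\end{proof}

Mirroring uses up every reply. The next lemma lets P2 suspend it on a set of stacks of similar heights, and restore it later at a small cost.

\begin{lemma}[Suspending the mirror]\label{suspend}
Let $1\leqslant L\leqslant t$ be integers, and let $X$ be a set of pairs whose heights at time $t$ lie in an interval of length $L$. Call two partners in $X$ {\rm lost} as soon as one of them has received $L$ tokens from time $t$ on. Suppose that P2 pays fewer than $L$ tokens on each stack of $X$ at time $t$, and then makes only replies on $X$. These are arbitrary, except that he mirrors on lost partners and puts no other tokens on them. Then the following hold.
\begin{enumerate}
\item[(a)] At most $6t/L$ stacks are lost.
\item[(b)] At any later time, let $Y$ be a set of stacks of $X$ that are not lost, with heights in an interval $J$. By paying at most $7\sqrt{tL}$, P2 can arrange all stacks of $X$ into pairs, at least $\lfloor|Y|/2\rfloor$ of which have heights in $J$.
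\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from \eqref{three}. For (b), put $W=\sqrt{tL}\geqslant L$. At the end of any round, the heights of two partners differ by at most $L$. At most $3t/W$ stacks have received $W$ or more tokens. P2 equalizes each of them with its partner, paying at most $3tL/W=3W$. All these stacks are lost, so none is in $Y$.

The other stacks are even in number and lie in an interval of length $L+W\leqslant2W$. He applies Lemma~\ref{anchor}(a) once to $2\lfloor|Y|/2\rfloor$ stacks of $Y$ and once to the rest. This costs at most $4W$.
\end{proof}

Finally, P2 can forget the binary digits that are no longer able to change. Suppose that at time $t$ a stack has height $jR+\xi$, where $R$ is a power of $2$ and $0\leqslant\xi<R-3t$. To {\it cut} the stack {\it modulo $R$} is to regard its height as $\xi$ from then on, and $jR$ is the {\it amount cut}. A stack may be cut several times. By \eqref{three} and Lemma~\ref{facts}(b),
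\begin{equation}\label{cut}
\text{true final Nim-sum}=\bigoplus(\text{final heights})\oplus\bigoplus(\text{amounts cut}).
\end{equation}
Here and below, heights are those left after all cuts made so far. In particular, cutting can turn two stacks of very different true heights into a pair. This device is related to the reuse of a strategy on top of two matched powers of $2$ in \cite{DDHL}.

\section{Main results}

We begin with what a large bias can achieve on few stacks.

\begin{theorem}\label{few}
\begin{enumerate}
\item[(a)] If $b+1$ and $n\geqslant4$ are powers of $2$, then P1 wins the $(1:b)$ game with $n$ rounds on three stacks.
\item[(b)] If $\ell\geqslant5$ is odd and $b\geqslant5a$, then P2 wins every $(a:b)$ game on $\ell$ stacks with an even total.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) If three heights have Nim-sum $0$, then each power of $2$ occurs in two of them or in none. As $N$ is a power of $2$, the only such position is $(N/2,N/2,0)$. P1 wins by playing at least once on each stack.

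(b) Let $R$ be the power of $2$ with $n<R\leqslant2n$. At time $n$ of the credit game, P2 pays $R-n$ tokens on stack $1$ and $R$ tokens on stack $2$. He then mirrors between stacks $2$ and $3$, between stacks $4$ and $5$, and so on. In each round in which P1 does not play on stack $1$, he also adds a token there. The first three stacks end as $(R,R+y,y)$ with $y<R$, so the Nim-sum is $0$. He places at most $2R-n+2n\leqslant5n$ tokens in all, and at most $2r$ in the last $r<n$ rounds. Lemma~\ref{credit} applies.
\end{proof}

On a fixed odd number of stacks, a sufficiently small bias does not save P2. The proof iterates an idea from the five-stack analysis in \cite{DDHL}: P1 builds a power of $2$ that must be matched, and then collects a majority of the other tokens on one stack.

\begin{theorem}\label{lower}
If $\ell\geqslant3$ is odd and $b/a\leqslant1+5^{-\ell}$, then P1 wins arbitrarily long $(a:b)$ games on $\ell$ stacks with an even total.
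\end{theorem}

\begin{proof}
Write $\ell=2s+1$, let $\pi$ be a large power of $2$, and put $g=\lfloor\pi/(16\ell)\rfloor$ and $\pi_i=8^{s-i}\pi$ for $1\leqslant i\leqslant s$. Choose a multiple $n$ of $2a$ with
\[
\ell g\leqslant n-(\pi_1+\cdots+\pi_s)\leqslant2\ell g.
\]
Then $N$ is even. Since $n<2\cdot8^{s-1}\pi$ and $\ell(8/25)^s<1$, we have $5^{-\ell}n<\pi/(20\ell)$. So, for large $\pi$, P2 places at most $k+5^{-\ell}n+b<k+g$ tokens in any $k$ consecutive rounds.

P1 first places $g$ tokens on each stack. Let $z(A)$ be the height of a stack $A$ after these $\ell g$ rounds, let $Z<2\ell g+g$ be the sum of these heights, and put $r=n-\ell g$. She now makes $s$ {\it runs}. In run $i$ she marks an unmarked stack $A_i$ for which $z(A_i)$ is largest, and plays on it for $\pi_i-z(A_i)$ rounds. At the end of the run she also marks a currently tallest unmarked stack $F_i$. After run $s$ she puts all her remaining tokens on the only unmarked stack, $A$. She has enough tokens for the runs, because $r\geqslant\sum\pi_i$.

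After run $i$, at most $\sum_{j>i}\pi_j+\ell g+Z$ rounds remain. Hence the number of tokens placed after run $i$, and also the number $N-2\sum_{j\leqslant i}\pi_j$, are at most
\begin{equation}\label{small}
2\sum_{j>i}\pi_j+7\ell g<\pi_i/2.
\end{equation}

Suppose that the final Nim-sum is $0$. For $i=1,\ldots,s$ in turn, we remove $\pi_i$ tokens from $A_i$ and $\pi_i$ tokens from another of the stacks $A_1,F_1,\ldots,A_i,F_i$, keeping the Nim-sum $0$. To see that this is possible, note that fewer than $5\pi_i/2$ tokens remain before step $i$. By Lemma~\ref{facts}(a), all heights are less than $2\pi_i$. Thus $\pi_i$ occurs in the binary expansion of the height of $A_i$, and hence in that of a second stack $G$. All other heights are less than $\pi_i/2$. If $G$ was unmarked during run $i$, then by \eqref{small} it was higher than $\pi_i/2$ at the end of that run, while the other unmarked stacks were lower. In that case $G=F_i$, as required.

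After step $s$, the stack $A$ is untouched. Since $z(A_i)\geqslant z(F_i)$ and $z(A)\geqslant g$, twice its height is at least
\[
2\Big(z(A)+r-\sum_i\big(\pi_i-z(A_i)\big)\Big)\geqslant Z+g+2r-2\sum_i\pi_i>N-2\sum_i\pi_i.
\]
This contradicts Lemma~\ref{facts}(a).
\end{proof}

We come to the main theorem.

\begin{theorem}\label{main}
Let $q\geqslant1$ and $\ell\geqslant(2^{13}q)^{78}$. Then P2 wins $\bn(\bb,\ell)$ for every $q$-generous schedule $\bb$ with an even total.
\end{theorem}

Let us describe the ideas before the details. When $\ell$ is odd, P2 cannot pair all stacks. He can slow down the odd stack by keeping it in an anchor, but an anchor of bounded size determines only a bounded number of the leading digits of its single. So he passes the role of the odd stack along a chain of groups of stacks, which we call {\it crews}. There is one crew for each binary digit. The digits are settled from the top down through nested intervals, somewhat as in Schmidt's game \cite{Schmidt}.

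Crew $c$ ends up with two anchors, whose singles lie in one interval $[B,B+2^{c+1})$, with $B$ a multiple of $2^{c+1}$. By putting them in the same half or in different halves, P2 sets digit $c$ of the Nim-sum without disturbing the higher digits. To have this choice he needs many pairs in both halves, and he gets them by a {\it relay}. He then {\it links} each anchor to an anchor of a neighboring crew, so that the two singles nearly agree in their low digits. When few rounds remain, a small payment and a cut turn these singles into a pair. The stacks of a finished crew can thus be used again, which is why $\ell$ need not depend on $n$.

From now on, $Q$ is the power of $2$ with $2^{12}q\leqslant Q<2^{13}q$.

\begin{lemma}[Relay]\label{relay}
Let $d\geqslant1$ and $t\geqslant Q^5d$ be powers of $2$, let $w$ be an integer, and put $t'=t/Q$. At time $t$, let $X$ be a set of $10t/d$ pairs with heights in $[w,w+d/2)$. By paying at most $100t/Q$ at time $t$ and at most $7t'/Q$ at time $t'$, P2 can ensure that at time $t'$ the stacks of $X$ are again in pairs, and that $20t'/d$ of these pairs have heights in $[w',w'+d/2)$, for an integer $w'\in\{w+d,\,w+3d/2\}$.
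\end{lemma}

\begin{proof}
P2 suspends the mirror on $X$, with $L=Qd$. At time $t$ he raises $100t'/d$ stacks to height $w+d$, paying at most $100t/Q$. These stacks are the {\it leaders}. Each leader forms a {\it team} with a {\it follower} of its own, which is a stack of $X$ lower than $w+d$.

He replies to a token on one member of a team with a token on the other. When a follower reaches $w+d$, it replaces the leader of its team, and he chooses a new follower that is lower than $w+d$, is not lost, and is in no team. A team is dissolved at once if one of its members is lost. He mirrors on lost stacks, and makes no other replies on $X$.

A new follower is always available. Of the $20t/d$ stacks, at most $6t/d$ ever reach $w+d$, by \eqref{three}. At most $6t'/d$ are lost, and at most $100t'/d$ are followers at any moment.

At the end of each round, the heights $x$ of the follower and $y$ of the leader of a team satisfy
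\[
w\leqslant x<w+d\leqslant y\leqslant x+d.
\]
Indeed, $y=w+d$ when a follower is chosen, and $y-x$ is then constant until the next replacement. So all leaders lie in $[w+d,w+2d)$. At most $6t'/d$ teams are dissolved. Hence at time $t'$ one half of this interval contains a set $Y$ of at least $47t'/d$ leaders. If $d=1$, it must be the lower half, so in all cases its left endpoint $w'$ is an integer. Now apply Lemma~\ref{suspend}(b), which costs at most $7\sqrt{tQd}\leqslant7t'/Q$.
\end{proof}

A set of mirrored pairs is a {\it stock in} an interval $J$ if P2 can withdraw from it a total of $3Q^{25}$ pairs, at times of his choice, each having its height in $J$ when it is withdrawn. The next lemma produces two stocks from pairs of arbitrary heights.

\begin{lemma}[Stocks]\label{stocks}
Let $D\geqslant1$ be a power of $2$, and put $M=Q^{77}$, $t_i=Q^{37-i}D$ and $T=Mt_0/4$. Suppose that P2 is given $M$ pairs at time $T$, or $M$ pairs of height $0$ at some time in $[t_0,T]$. He can ensure that at time $t_{12}$ these stacks are in pairs and include disjoint stocks
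\[
S^0\text{ in }[B,\,B+D/2)\qquad\text{and}\qquad S^1\text{ in }[B+D,\,B+3D/2),
\]
for some multiple $B$ of $2D$. He pays at most $32T/Q$ at time $T$ (nothing in the second case), and he pays for twelve relays starting at times $t_0,\ldots,t_{11}$. The amounts that he cuts have Nim-sum $0$.
\end{lemma}

\begin{proof}
Put $R=Qt_0$. We first obtain $M/(2Q)$ pairs whose residues modulo $R$ are less than $R-3t_0$ at time $t_0$.

Suppose that at least $M/2$ of the given pairs have residues less than $R-4t_0$, as is the case when all heights are $0$. By \eqref{rise}, at most $T/t_0=M/4$ of them rise by $t_0$ or more, so mirroring suffices. Otherwise, P2 raises $M/Q$ pairs with residues at least $R-4t_0$ to the next multiple of $R$. This costs at most $8t_0M/Q=32T/Q$. At most $2T/R=M/(2Q)$ of these pairs then rise by $R/2$ or more, and the others are as required.

At time $t_0$ he cuts the pairs so obtained modulo $R$. Partners are cut by equal amounts, which cancel in the Nim-sum. Put $d=\max\{1,D/4\}$, and divide $[0,R)$ into $2R/d\leqslant8Q^{38}$ intervals of length $d/2$. One of them, say $[w_0,w_0+d/2)$, contains at least $Q^{38}/16\geqslant20t_0/d$ of the pairs. Here $w_0$ is a multiple of $d/2$. It is also an integer, since the interval contains one.

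For $i=0,\ldots,12$ in turn, P2 has $20t_i/d$ pairs in $[w_i,w_i+d/2)$ at time $t_i$. He sets half of them aside. If $i<12$, he applies Lemma~\ref{relay} to the other half to obtain $w_{i+1}$. By \eqref{rise}, at most $2t_i/d$ of the pairs set aside leave $[w_i,w_i+d)$ while they are mirrored. Since $8t_i/d\geqslant8Q^{25}$, they form a stock in that interval.

Let $B$ be the least multiple of $2D$ with $B\geqslant w_0$, and let $z\in\{B,B+D\}$. Since $0\leqslant z-w_0<3D\leqslant12d$, there is a first $i\leqslant12$ with $w_i\geqslant z$. If $d=1$, then $w_i=z$, and $z$ is the only integer in $[w_i,w_i+d)$. If $d>1$, then $z$ and all the $w_j$ are multiples of $d/2$, so $w_i\leqslant z+d$ and $w_i+d\leqslant z+D/2$. In both cases we have a stock in $[z,z+D/2)$. The two values of $z$ give different indices $i$, so the two stocks are disjoint.
\end{proof}

A {\it port at $u$ of width $h$} is a set of $10Q^{17}$ pairs whose heights at time $Q^{17}h$ lie in $[u,u+h)$. By \eqref{rise}, at least $9Q^{17}$ of them stay in $[u,u+2h)$ while the port is mirrored. In the next two lemmas, $D\geqslant1$ is a power of $2$, and
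\[
H=D/Q^2,\qquad h=D/Q^4.
\]
If $H\leqslant1$, then every integer is a multiple of $H$.

\begin{lemma}[Link]\label{link}
Put $t=Q^{24}D$ and $t'=Q^{13}D=Q^{17}h$. At time $t$, let $X$ and $X'$ be disjoint sets of $Q^{25}$ pairs each, with heights in intervals $[y,z)$ and $[y',z')$ of length at most $D$. By paying at most $2t/Q$ at time $t$ and at most $14t'/Q$ at time $t'$, P2 can ensure the following at time $t'$. Each of $X$ and $X'$ is again in pairs, and they contain ports of width $h$ at integers
\[
u\in[y,\,z+3D/Q)\qquad\text{and}\qquad v\in[y',\,z'+3D/Q),
\]
respectively, where $u-v$ is a multiple of $H$.
\end{lemma}

\begin{proof}
P2 suspends the mirror on $X$ and on $X'$, with $L=D$. He forms $k=Q^{25}$ disjoint teams, each with one stack from $X$ and one from $X'$. He rounds the height of every team member up to a multiple of $H$, which we call its {\it starting height}. This costs at most $2kH=2t/Q$. He then replies to a token on one member of a team with a token on the other. As before, a team is dissolved at once if a member is lost, he mirrors on lost stacks, and he makes no other replies on these sets.

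The two members of a surviving team rise by the same amount, namely the number of tokens that P1 has put on the team. Hence at most $t/(2QH)=k/2$ surviving teams rise by $2QH$ or more. At most $12t/D\leqslant k/4$ teams are dissolved. So at time $t'$ at least $k/4$ teams survive and have risen by less than $2QH$.

Classify these teams by their two starting heights and by the integer $j$ for which their rise lies in $[jh,(j+1)h)$. There are at most $(Q^2+1)^2\cdot2Q^3\leqslant4Q^7$ classes, so some class has at least $Q^{18}/16\geqslant20Q^{17}$ teams. Let $u$ and $v$ be its two starting heights, each increased by $jh$. They lie in the stated intervals, because $H+2QH\leqslant3D/Q$, and they differ by a multiple of $H$. The members of the class have heights in $[u,u+h)$ and $[v,v+h)$. As $u$ and $v$ are multiples of $h$ and these intervals contain integers, $u$ and $v$ are integers.

Finally, apply Lemma~\ref{suspend}(b) to each of $X$ and $X'$, taking for $Y$ its stacks in this class. Each application costs at most $7\sqrt{tD}=7t'/Q$.
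\end{proof}

\begin{lemma}[Closing a link]\label{close}
Let $u,v\geqslant0$ be integers that differ by a multiple of $H$. There are integers $\bar u\in[u,u+Qh]$ and $\bar v\in[v,v+Qh]$, depending only on $u$, $v$, $D$ and $Q$, with the following property. Suppose that from time $QD$ on, P2 maintains two anchors whose singles stay in $[u,u+3h)$ and $[v,v+3h)$.
\begin{enumerate}
\item[(a)] If $h\leqslant1/4$, then the singles end at heights $\bar u$ and $\bar v$.
\item[(b)] If $h\geqslant1/2$, then at a time $\tau\in\{Qh/4,H/4\}$ he can turn the two singles into a pair, by paying at most $32\tau/Q$ and cutting two amounts whose Nim-sum is $\bar u\oplus\bar v$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (a), each interval contains just one integer, and we take $\bar u=u$ and $\bar v=v$. In (b), let $\xi$ be the common residue of $u$ and $v$ modulo $H$, and set
\[
(\bar u,\bar v,\tau)=
\begin{cases}
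(u+4h,\ v+4h,\ Qh/4)&\text{if }\xi\leqslant H-Qh,\\
(u+Qh,\ v+Qh,\ H/4)&\text{if }\xi>H-Qh.
\end{cases}
\]
At time $\tau$, P2 raises the singles to $\bar u$ and $\bar v$. This costs at most $8h=32\tau/Q$ in the first case and at most $2Qh=8\tau/Q$ in the second. The common residue $\bar\xi$ of the new heights is at most $H-Qh+4h$ in the first case, and less than $Qh=H/Q$ in the second. In both cases $\bar\xi<H-3\tau$, so he may cut both singles modulo $H$. They then have equal heights, and $(\bar u-\bar\xi)\oplus(\bar v-\bar\xi)=\bar u\oplus\bar v$ by Lemma~\ref{facts}(b).
\end{proof}

We can now assemble the strategy.

\begin{proof}[Proof of Theorem~\ref{main}]
P2 reserves one pair, on which he only mirrors, to satisfy condition (iii) of Lemma~\ref{credit}. It remains to reach Nim-sum $0$ in the credit game while respecting \eqref{budget}. Mirroring does this for even $\ell$, so let $\ell$ be odd.

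Let $m\geqslant0$ be least such that $n<Q^{37}2^m$. At the start, P2 forms an {\it initial anchor} of $8Q^{37}+1$ stacks and puts all other stacks in pairs. By Lemma~\ref{anchor}(b), with $z=h=2^{m-1}$, the single of this anchor stays lower than $2^m$. If $m=0$, it stays empty and we are done. So assume that $m\geqslant1$.

The following steps run concurrently for the different values of $c$. At any moment, each stack belongs to exactly one mirrored pair, anchor, relay or link in progress. Thus each token of P1 calls for at most one reply.

\medskip\noindent{\bf Step 1: Crews.}
Crew $m$ consists of the initial anchor and $3Q^{37}$ further pairs. By \eqref{rise}, fewer than $2Q^{37}$ of these pairs reach height $2^{m-1}$ while mirrored. So they form a stock $S_m^0$ in $[0,2^{m-1})$. Put $B_m=0$.

The unreserved pairs that belong to no crew form the {\it pool}. For $0\leqslant c<m$, P2 takes $Q^{77}$ pairs from the pool at time $\min\{n,Q^{114}2^c/4\}$ to form crew $c$. We check below that the pool is large enough. Since $n\geqslant Q^{37}2^c$, Lemma~\ref{stocks} applies with $D=2^c$. At time $Q^{25}2^c$ it gives a multiple $B_c$ of $2^{c+1}$ and stocks $S_c^0$ and $S_c^1$, where $S_c^\beta$ is a stock in the lower half of
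\[
I_c^\beta=[B_c+\beta2^c,\ B_c+(\beta+1)2^c).
\]

\medskip\noindent{\bf Step 2: Links.}
Let $0\leqslant c<m$. At time $Q^{24}2^c$, P2 starts two applications of Lemma~\ref{link} with $D=2^c$, one for each $\beta\in\{0,1\}$. He withdraws $X$ from $S_{c+1}^\beta$ and $X'$ from $S_c^0$, using different pairs in the two applications. If $c+1=m$, he uses only $\beta=0$.

The applications end at time $Q^{13}2^c$. He keeps the one with $\beta=\beta_{c+1}$, for a bit $\beta_{c+1}$ defined in Step~3, and simply mirrors on the pairs left by the other. We call the one he keeps {\it link $c$}. Its ports are the {\it exit port} of crew $c+1$, at $u_{c+1}$, and the {\it entry port} of crew $c$, at $v_c$. Lemma~\ref{close} determines numbers $\bar u_{c+1}$ and $\bar v_c$, which he knows from this moment on.

Crew $0$ still needs an exit port. At time $Q^{13}$, just after link $0$ is chosen, P2 withdraws $10Q^{17}$ pairs from $S_0^{\beta_0}$. They all have height $u_0=B_0+\beta_0$, so they form a port at $u_0$ of width $Q^{-4}$. Put $\bar u_0=u_0$.

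At most $3Q^{25}$ pairs are withdrawn from any stock. Since the stocks are in the lower halves of their intervals and $3D/Q+Qh<D/2$, we have
\begin{equation}\label{halves}
\bar v_c\in I_c^0\quad(0\leqslant c<m),\qquad \bar u_c\in I_c^{\beta_c}\quad(0\leqslant c\leqslant m).
\end{equation}
For the same reason, if crew $c$ has a port at $u$ of width $h$, then $[u,u+2h)$ lies in $I_c^0\cup I_c^1$.

\medskip\noindent{\bf Step 3: The choice of the bits.}
Put $\beta_m=0$ and $\sigma_m=\bar u_m$. For $c=m-1,\ldots,0$, let $\beta_c$ be the coefficient of $2^c$ in the binary expansion of $\sigma_{c+1}$, and put
\[
\sigma_c=\sigma_{c+1}\oplus\bar v_c\oplus\bar u_c.
\]
The number $\sigma_{c+1}$ is known once link $c$ has been chosen, so $\beta_c$ is known when Step~2 needs it. By \eqref{halves}, we have $\sigma_m<2^m$. Also, $\bar v_c\oplus\bar u_c$ is less than $2^{c+1}$, and its coefficient of $2^c$ is $\beta_c$. By downward induction, $\sigma_c<2^c$ for all $c$. In particular, $\sigma_0=0$.

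\medskip\noindent{\bf Step 4: Anchors.}
At time $Q2^c$, P2 turns the ports of crew $c$ into anchors. From a port at $u$ of width $h$ he retains $9Q^{17}$ pairs with heights in $[u,u+2h)$.

If $c<m$, he picks one retained pair from each of the two ports. He raises one stack of the lower pair to the height of the other pair and transfers it to the other port, choosing either pair in case of a tie. If $c=m$, he compares the single of the initial anchor with a retained pair of the exit port. If the single is not higher, he raises it to the height of this pair and adds it to the port. Otherwise he takes one stack of this pair out of the port, raises it to the height of the single, and makes the two partners. In both cases only pairs remain of the initial anchor.

Each port now has an odd number of stacks, all in its interval $[u,u+2h)$, and P2 makes it an anchor by Lemma~\ref{anchor}(a). The whole step costs at most $3\cdot2^c$. Every new anchor has more than $Q^{17}$ stacks, while $Q2^c/h\leqslant2Q^5$. By Lemma~\ref{anchor}(b), its single stays in $[u,u+3h)$. In particular, the single of the exit anchor of crew $0$ ends at height $\bar u_0$.

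\medskip\noindent{\bf Step 5: Closing.}
Both anchors of link $c$ exist from time $Q2^c$ on, and P2 applies Lemma~\ref{close} to them. In case (a) he maintains them to the end. In case (b) the link is {\it closed}, and the pair formed by the two singles goes to the pool. When both links of a crew $c$ with $0<c<m$ are closed, all its remaining stacks are in pairs, and they too return to the pool.

\medskip\noindent{\bf The final Nim-sum.}
We evaluate \eqref{cut}. The final pairs contribute $0$, as do the cuts made in Lemma~\ref{stocks}. Link $c$ contributes $\bar u_{c+1}\oplus\bar v_c$, either through its two final singles or through the two amounts cut. The only other contribution is $\bar u_0$. Hence the true final Nim-sum is
\[
\bar u_0\oplus\bigoplus_{c=0}^{m-1}(\bar u_{c+1}\oplus\bar v_c)=\sigma_0=0.
\]

\medskip\noindent{\bf The number of stacks.}
Write $Q=2^\lambda$, so that $\lambda\geqslant12$. If $c<m$ and $2^c\geqslant2Q^4$, then both links of crew $c$ are closed at times at least $2^c/(8Q^3)$. Such a crew can therefore be in service at time $t$ only if
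\[
4t/Q^{114}\leqslant2^c\leqslant8Q^3t,
\]
which holds for at most $117\lambda+2$ values of $c$. There are at most $4\lambda+2$ other crews, including crew $m$. So at most $122\lambda$ crews are needed at once, each with at most $2Q^{77}$ stacks. Since $244\lambda Q^{77}+2\leqslant Q^{78}\leqslant\ell$, the pool never runs short.

\medskip\noindent{\bf The payments.}
Every payment is listed below. One made at time $\tau$ is at most $\kappa\tau/Q$.
\begin{center}
\begin{tabular}{llr}
Purpose & Time $\tau$ & $\kappa$\\ \hline
Forming crew $c$ & $Q^{114}2^c/4$ & $32$\\
Starting a relay & $Q^{37-i}2^c$ \ ($0\leqslant i\leqslant11$) & $100$ each\\
Ending a relay & $Q^{36-i}2^c$ \ ($0\leqslant i\leqslant11$) & $7$ each\\
Starting the two links & $Q^{24}2^c$ & $4$\\
Ending the two links & $Q^{13}2^c$ & $28$\\
Making anchors & $Q2^c$ & $3$\\
Closing a link & $2^c/(4Q^3)$ or $2^c/(4Q^2)$ & $32$ each
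\end{tabular}
\end{center}
For a fixed $c$, the values of $\kappa$ add up to $1415$. As $c$ varies, each listed time runs through a geometric progression of ratio $2$, whose terms not exceeding $t$ have sum at most $2t$. So the payments at times at most $t$ total at most $2830\,t/Q\leqslant t/q$. This proves \eqref{budget}.

There is no circularity in our use of \eqref{three}. The table is fixed in advance. To carry out a step within its listed cost, P2 needs \eqref{three} only for the tokens placed before that step, and this follows from the bounds on the earlier payments. By induction along the play, all payments obey the table. Then \eqref{three} holds for the entire play, which justifies \eqref{cut}.
\end{proof}

For long games, it does not matter that the stacks are initially empty.

\begin{corollary}\label{start}
Let $\ell\geqslant(2^{14}q)^{78}$, and let {\sc building} start from any position with $Z$ tokens on $\ell$ stacks. Then P2 wins for every $q$-generous schedule with $n\geqslant3q(Z+1)$ rounds for which the final number of tokens is even.
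\end{corollary}

\begin{proof}
Regard the initial tokens as moves of P1 in $Z$ preliminary rounds in which P2 places nothing. Since $n+\lfloor n/q\rfloor\geqslant(n+Z)(1+1/(2q))$, the extended schedule is $2q$-generous, and Theorem~\ref{main} applies.
\end{proof}

Define the {\it critical bias} $\rho(\ell)$ as the infimum of the numbers $\rho$ such that, whenever $b/a\geqslant\rho$, P2 wins all sufficiently long $(a:b)$ games on $\ell$ stacks with an even total.

\begin{corollary}\label{critical}
We have $\rho(3)=\infty$. For odd $\ell\geqslant5$,
\[
1+5^{-\ell}\leqslant\rho(\ell)\leqslant\min\{5,\ 1+2^{15}\ell^{-1/78}\}.
\]
In particular, $\rho(\ell)\to1$ as $\ell\to\infty$ through odd values.
\end{corollary}

\begin{proof}
Theorems~\ref{few} and~\ref{lower} give the value for three stacks, the lower bound and the bound $5$. The second term of the minimum is less than $5$ only if $\ell^{1/78}>2^{13}$. In that case, apply Theorem~\ref{main} with $q=\lfloor2^{-13}\ell^{1/78}\rfloor$.
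\end{proof}

\section{Discussion}

Fix positive integers $a$ and $b$, and consider the $(a:b)$ games with an even total. If $b\leqslant a$, then P1 wins infinitely many of them on every odd number $\ell\geqslant3$ of stacks. If $b>a$, then she wins none of them once $\ell\geqslant(2^{13}a)^{78}$. So, on many stacks, the game of \cite{DDHL} lies exactly at the threshold, and the conjecture made there cannot be strengthened to any fixed ratio above $1$.

We have not optimized the constants in Theorem~\ref{main}. Theorem~\ref{lower} shows that the number of stacks must grow at least logarithmically with $q$. If the conjecture of \cite{DDHL} is assumed, it must grow at least linearly. Indeed, the unbiased schedule with $q-1$ rounds is $q$-generous, and the conjecture awards this game to P1 for odd $\ell$ with $5\leqslant\ell<2q-5$. None of our theorems depends on that conjecture.

The bounds in Corollary~\ref{critical} are far apart, which leaves the following questions.
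\begin{enumerate}
\item Is $\rho(\ell)-1$ bounded below by a negative power of $\ell$ for odd $\ell$?
\item What is $\rho(5)$? In particular, does P2 win all long $(1:2)$ games on five stacks with an even total?
\end{enumerate}

\end{document}
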